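\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\Rc}{R_T^{\mathrm{cntx}}}
\newcommand{\one}{\mathbf 1}

\title{The optimal conversion theorem for continuum contextual bandits under arbitrary regularity in the context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conversion theorem bounds the regret of a contextual bandit problem in terms of the regret of the same problem without contexts. Akhavan, Lounici, Pontil and Tsybakov proved one for losses that are H\"older in the context. We find the best possible conversion theorem when the H\"older ball is replaced by an arbitrary convex class $\cH$. The answer is governed by the fat-shattering dimension $N_\delta$ of the possible optimal values, that is, of the pointwise minima of members of $\cH$. For contexts that are i.i.d.\ or announced in advance, any algorithm with static regret $F$ can be turned into one with contextual regret about $N_\delta F(T/N_\delta)+\delta T$, by running it on the cells of a random partition. For every $\cH$, no conversion of any kind does better, up to logarithmic factors. It follows that continuity in the context is necessary and sufficient for conversion when $\cH$ is symmetric, but is not necessary in general.

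We also determine minimax rates for Sobolev and Besov classes in a fixed action dimension $d$. Here $d$ enters the exponent even for convex losses, and strongly convex smooth losses can be strictly easier than convex ones. For example, convex losses that are monotone in a scalar context admit regret $T^{2/3}$, while under bounded variation the minimax regret is $T^{(d+2)/(d+3)}$, both up to logarithms.
\end{abstract}

\section{Introduction}

In a continuum bandit problem, a learner picks actions $z_1,z_2,\dots$ in a set $\Theta$, typically a convex body in $\R^d$. It sees only the noisy values $g_t(z_t)+\xi_t$ of losses $g_t$ from a known class $\cF'$ of functions $\Theta\to[0,1]$. We take the $\xi_t$ to be independent standard Gaussian variables. Let $F:[0,\infty)\to[0,\infty)$ be concave, and hence non-decreasing. A procedure $\pi$ has \emph{static rate} $F$ on $\cF'$ up to time $T$ if
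\begin{equation}\label{eq:static}
\E\sum_{t=1}^n\big(g_t(z_t)-g_t(z)\big)\le F(n)\qquad\text{for all } n\le T,\ \ g_1,\dots,g_n\in\cF',\ \ z\in\Theta .
\end{equation}

\textbf{Contextual continuum bandits.} Let $\cC$ be a set of contexts and $f:\Theta\times\cC\to[0,1]$ an unknown loss. In round $t$:
\begin{itemize}
\item the learner sees a context $c_t\in\cC$;
\item it picks $z_t\in\Theta$ and observes $y_t=f(z_t,c_t)+\xi_t$.
\end{itemize}
Let $z^*(c)$ minimize $f(\cdot,c)$, and let $V_f(c)=f(z^*(c),c)$ be the \emph{optimal value}. The contextual regret is
\[
\Rc=\E\sum_{t=1}^T\big(f(z_t,c_t)-V_f(c_t)\big).
\]
We assume that minimizers exist. We also assume that the minimizers, envelopes and strategies below are measurable in the contexts, which is automatic when $\cC$ is countable.

Akhavan, Lounici, Pontil and Tsybakov \cite{ALPT} consider $\cC=[0,1]^p$ and losses for which every $f(z,\cdot)$ is $\gamma$-H\"older with constant $L$, where $\gamma\le1$. They run one copy of $\pi$ on each cell of a regular grid and prove that
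\begin{equation}\label{eq:alpt}
\Rc\le K^pF(T/K^p)+2L(\sqrt p/K)^\gamma\,T .
\end{equation}
This holds for every $\cF'$, so the two variables can be studied separately. They also show that regret can be linear without continuity in the context. Which assumptions on the context allow such a separation, and what should replace $K^p$? We answer both questions under the following assumption.

\begin{assumption}\label{ass:H}
The class $\cH$ is a convex set of functions $\cC\to\R$ that contains $0$, is closed under adding constants, and satisfies $\sup h-\inf h\le1$ for all $h\in\cH$. The loss belongs to
\[
\cF'\otimes\cH=\{f:\ f(\cdot,c)\in\cF'\text{ for all }c,\ \ f(z,\cdot)\in\cH\text{ for all }z\}.
\]
\end{assumption}

The bound on the oscillation is harmless, since losses lie in $[0,1]$, and we impose it silently in all examples. Assumption~\ref{ass:H} covers H\"older, Sobolev, Besov, kernel and Barron balls, bounded variation, and shape constraints such as monotonicity and concavity.

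The contributions are as follows.
\begin{itemize}
\item[(i)] In Section~\ref{sec:general} we prove a conversion theorem for every $\cH$ (Theorem~\ref{thm:general}). The number $K^p$ is replaced by the fat-shattering dimension of the minima of members of $\cH$. The input procedure is a black box, and nothing depends on the size of $\Theta$. Contexts are i.i.d.\ from an arbitrary unknown law, or arbitrary and announced in advance. For fully adversarial contexts the statement is false.
\item[(ii)] In Section~\ref{sec:lower} we show that this theorem is optimal for each $\cH$, up to logarithms, among all conversions (Theorem~\ref{thm:lower} and Corollary~\ref{cor:price}). We deduce that a symmetric class admits a conversion theorem exactly when it is uniformly equicontinuous for some totally bounded pseudometric (Corollary~\ref{cor:cont}).
\item[(iii)] For Sobolev and Besov classes we find the minimax exponent in every fixed dimension $d$, for convex losses and for strongly convex smooth losses, whenever an explicit effective smoothness is below two (Theorems~\ref{thm:besov} and~\ref{thm:besovlower}). In the H\"older case of \cite{ALPT}, the exponent is free of $d$ and is the same for both classes. Neither property survives.
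\end{itemize}

\section{Related work}

Running separate learners on the cells of a partition goes back to Hazan and Megiddo \cite{HM}; see also \cite{CGGG}. Slivkins \cite{Sl} gave a conversion for Lipschitz losses. The closest result is \eqref{eq:alpt}, from \cite{ALPT}, whose meta-algorithm we keep, changing only the partition. These works use cells of small diameter in a metric on the contexts, and they allow adversarial contexts. Nonparametric contextual bandits with finitely many actions are studied in \cite{RZ,HKM}, among others.

A second line of work reduces contextual bandits to regression \cite{FR,SX,FKQR,QZ}. Its bounds involve the complexity of estimating the whole loss $f$. For $\cF'\otimes\cH$ with $\cF'$ the convex functions, that complexity is exponential in $d$ even for a single context. A third line competes with a prescribed class of policies; see \cite{ACFS} and, for continuous actions with two-point feedback, \cite{EG}. We assume nothing about the optimal policy. For static convex bandits we use \cite{FHLM}; see \cite{BJLR} for recent progress on the dependence on $d$.

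When the context is time, the contextual regret is a dynamic regret. Besbes, Gur and Zeevi \cite{BGZ} bound it in terms of $\sum_t\sup_z|f(z,t+1)-f(z,t)|$. Chen, Wang and Wang \cite{CWW} replace the supremum over $z$ by an integral norm and find exponents that depend on $d$. The exponent $(d+4)/(d+6)$ in Section~\ref{sec:besov} agrees with theirs, and our upper bound there uses a similar interpolation in the action. Our lower bounds respect the regularity constraint at every single action, which calls for a different construction.

The proofs borrow several known tools:
\begin{itemize}
\item the bound on domination by independence in digraphs, used for bandits in \cite{ACGM};
\item minimax duality as a way to make a construction oblivious to the instance, as in \cite{AKPW};
\item isolation by random weights \cite{MVV}, with the exponential shifts of \cite{MPX};
\item the closure algorithm \cite{HSW}, Clarkson's sampling argument \cite{Cl} and sample compression \cite{LW};
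\item subtractive dithering \cite{GS}.
\end{itemize}
Definition~\ref{def:sep} resembles the star numbers of \cite{HY,FRSX}, but it is one-sided and involves no central function from the class.

\section{A general conversion theorem}\label{sec:general}

\begin{definition}\label{def:sep}
Pairs $(c_1,h_1),\dots,(c_N,h_N)\in\cC\times\cH$ are \emph{$\delta$-separated} if
\[
h_j(c_i)\ge h_i(c_i)+\delta\qquad\text{for all }i\ne j .
\]
The separation number $N_\delta=N_\delta(\cH)\in[1,\infty]$ is the supremum of all such $N$.
\end{definition}

Thus $N_\delta$ counts how many contexts can each have their own best action, with margin $\delta$. It equals the fat-shattering dimension \cite{ABCH} at margin $\delta/2$ of the class $\mathcal V$ of minima of finitely many members of $\cH$.

To see this, take separated pairs. The functions $\min_i(h_i+\delta\one\{i\notin I\})$, $I\subseteq[N]$, shatter the $c_i$ around the levels $h_i(c_i)+\delta/2$. Conversely, given a shattered set, take a function of $\mathcal V$ that is low only at $c_i$, and let $h_i$ attain its minimum at $c_i$. The resulting pairs are $\delta$-separated.

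\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1.} \emph{Input:} a procedure $\pi$ and a number of cells $\Lambda$.
\begin{enumerate}
\item If the contexts are not announced, play arbitrarily for $m$ rounds and record them.
\item Using only the contexts known so far, draw a random rule that assigns to every remaining round $t$ an \emph{anchor} $a_t\in\cC$. The rule uses at most $\Lambda$ anchors. Its law is constructed in Appendix~\ref{app:general}.
\item Keep one copy of $\pi$ for each anchor. In round $t$, play the action proposed by the copy of $a_t$, and give $y_t$ to that copy only.
\end{enumerate}}}
\medskip

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:H} hold, and let $\pi$ have static rate $F$ on $\cF'$ up to time $T$. Let $\delta\in(0,1/2]$ with $N_\delta<\infty$, and put $\Lambda=\lceil2N_\delta\log(1/\delta)\rceil$.
\begin{itemize}
\item[(i)] For every sequence of contexts announced in advance, Algorithm~1 satisfies
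\[
\Rc\le\Lambda F(T/\Lambda)+2\delta T .
\]
\item[(ii)] For i.i.d.\ contexts with any unknown law, Algorithm~1 satisfies
\[
\Rc\le\Lambda F(T/\Lambda)+20\delta T+m,
\]
where $m=\lceil C\delta^{-1}N_\eta\log^4(N_\eta/\eta)\rceil$, $\eta=\delta/(20\log(4\Lambda))$, and $C$ is an absolute constant.
\end{itemize}
\end{theorem}

The proof starts from a simple decomposition. Condition on the contexts and the rule, and apply \eqref{eq:static} to the copy of each anchor $a$ with the comparator $z^*(a)$. By concavity of $F$, the regret incurred in step~3 is at most
\begin{equation}\label{eq:decomp}
\Lambda F(T/\Lambda)+\E\sum_t\big(f(z^*(a_t),c_t)-V_f(c_t)\big).
\end{equation}
The cells need not be small, and $f(z,\cdot)$ may vary by a constant inside a cell. We only need the best action at the anchor to be good on average over the cell.

If $f$ were known, a graph argument would give $\Lambda$ suitable anchors. The sum in \eqref{eq:decomp} is linear in the functions $f(z^*(c),\cdot)\in\cH$, so minimax duality gives one random rule that works for every $f$. For part (ii), the rule must extend to unseen contexts. We show that the index of a good anchor can be read, bit by bit, from polylogarithmically many functions in $\mathcal V$. We do not study the cost of computing the rule.

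Some restriction on the contexts is necessary. Take two actions with losses $1/2$ and $\one\{c\ge\vartheta\}$, where $\vartheta$ is uniform on $[0,1]$. Let $c_1,c_2,\dots$ be the midpoints of a bisection search for $\vartheta$. In each round the better action is a fair coin given the past, so the average regret is $T/4$. Yet both losses are monotone, and example (b) below shows that $N_\delta$ is small.

Theorem~\ref{thm:general} applies to any class $\cF'$. We spell it out for convex losses.

\begin{corollary}\label{cor:convex}
Let $\cF'$ consist of all convex functions from a convex body $\Theta\subset\R^d$ to $[0,1]$, and suppose that $N_\delta\le B\delta^{-D}$ for $\delta\le1$. In both settings of Theorem~\ref{thm:general},
\[
\Rc\le C_{B,D}\;d^{\frac7{D+2}}\;T^{\frac{D+1}{D+2}}\;\log^{C_D}(2dT).
\]
\end{corollary}
\begin{proof}
By \cite[Theorem 1]{FHLM}, with convex losses in $[0,1]$ and sub-Gaussian noise, regret at most $d^{3.5}\sqrt n\,\mathrm{polylog}(n,d,1/\beta)$ is achievable with probability $1-\beta$ over $n$ rounds. Padding with zero losses extends this to any prefix of the rounds. The doubling trick then gives the static rate
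\begin{equation}\label{eq:bco}
F(n)=d^{3.5}\sqrt n\,\log^C(2dT).
\end{equation}
Take $\delta=(d^7/T)^{1/(D+2)}$; the claim is trivial if $\delta>1/2$. Up to logarithms, $m$ is at most $\delta^{-D-1}\le\delta T$.
\end{proof}

We now compute $N_\delta$ in three cases. Put $\rho_\cH(c,c')=\sup_{h\in\cH}|h(c)-h(c')|$. Adding the inequalities of Definition~\ref{def:sep} for $(i,j)$ and $(j,i)$ gives
\begin{equation}\label{eq:pack}
\rho_\cH(c_i,c_j)\ge\delta\qquad(i\ne j).
\end{equation}

(a) \textbf{Smoothness classes.} Let $\cH$ lie in a $\gamma$-H\"older ball on $[0,1]^p$, with $\gamma\le1$. Then \eqref{eq:pack} gives $N_\delta=O(\delta^{-p/\gamma})$, and we recover the rates of \cite{ALPT} in our two settings. This order is attained as soon as $\cH$ contains each single bump $-ar^\gamma\psi((\cdot-c_0)/r)$ for small $r$. Here $a>0$ is fixed and $\psi$ is smooth, supported in the unit ball, with $\psi(0)=1$. Indeed, one takes $ar^\gamma=\delta$ and centres the bumps at $r$-separated points. This applies to Sobolev balls $W^{s,q}$ with $\gamma=s-p/q\in(0,1)$. It also applies, with $\gamma=1$, to the Barron ball $\{\int\|\omega\||\hat h(\omega)|\,d\omega\le1\}$. For conversion, these much smaller classes are as hard as the whole H\"older ball.

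(b) \textbf{Monotone functions.} Let $\cH$ consist of the non-decreasing functions on $\R$, and order the contexts as $c_1<\dots<c_N$. Then $h_{i+1}(c_{i+1})\ge h_{i+1}(c_i)\ge h_i(c_i)+\delta$, while $h_N(c_N)\le h_1(c_N)\le h_1(c_1)+1$. Hence $N_\delta\le1+1/\delta$. Corollary~\ref{cor:convex} gives the rate $T^{2/3}$ with no continuity assumption.

(c) \textbf{Concave functions.} Let $\cH$ consist of the concave $1$-Lipschitz functions on $[0,1]^p$. We follow Dudley \cite{Du}. Let $u_i$ be a supergradient of $h_i$ at $c_i$ with $\|u_i\|\le1$. Separation gives $\langle u_i-u_j,c_j-c_i\rangle\ge2\delta$, so the points $c_i-u_i$ are at least $\sqrt{8\delta}$ apart. Hence $N_\delta=O(\delta^{-p/2})$, and Corollary~\ref{cor:convex} gives the rate $T^{(p+2)/(p+4)}$ for every law of the contexts.

\section{Sobolev and Besov classes in fixed dimension}\label{sec:besov}

A conversion theorem must hold for all action classes at once. By example (a), it may then see only the H\"older exponent $s-p/q$ of a Sobolev class. We now ask how much of the smoothness $s$ can be used when the action dimension is fixed.

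Identify $\cC=[0,1)^p$ with the torus, and let $\Delta_uh(c)=h(c+u)-h(c)$. For $s>0$, $1\le q\le\infty$ and $r=\max(2,\lfloor s\rfloor+1)$, define the Besov ball
\[
\mathcal B^s_q(L)=\{h:\ \|\Delta_u^rh\|_q\le L\|u\|^s\ \text{ for all }u\in\R^p\}.
\]
Let $\Theta$ be the unit ball of $\R^d$. We consider two classes of functions $\Theta\to[0,1]$:
\begin{itemize}
\item $\cF'_1$ consists of the convex $1$-Lipschitz functions;
\item $\cF'_2$ consists of the $C^2$ functions with $\frac14I\preceq\nabla^2g\preceq I$.
\end{itemize}
For $\nu\in\{1,2\}$, define the \emph{effective smoothness}
\begin{equation}\label{eq:kappa}
\kappa=\max\Big\{s-\frac pq,\ \frac{s}{1+d/(\nu q)}\Big\}.
\end{equation}

\begin{theorem}\label{thm:besov}
Let $f\in\cF'_\nu\otimes\mathcal B^s_q(L)$ and $\kappa<2$. Let the contexts be i.i.d.\ with density at most $\bar\mu$. Run a procedure with rate \eqref{eq:bco} on each cell of a uniformly shifted grid with $K=\lceil T^{1/(p+2\kappa)}\rceil$ cells per side. Then, for $T\ge2$,
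\[
\Rc\le C\,T^{\frac{p+\kappa}{p+2\kappa}}\log^C(2T),
\]
where $C$ depends only on $s,q,p,d,L,\bar\mu$.
\end{theorem}

Theorem~\ref{thm:besovlower} shows that this exponent is optimal. For $q=\infty$ we have $\kappa=s$, as in \cite{ALPT}. For finite $q$, different actions can be irregular at different contexts, and a larger action set leaves more room for this.

For example, $s=q=p=1$ covers losses whose total variation in the context is at most $L$ for every action. The exponent is then $(d+2)/(d+3)$ for $\cF'_1$ and $(d+4)/(d+6)$ for $\cF'_2$. Every such function of the context is a difference of two monotone ones, for which the exponent is at most $2/3$ in all dimensions.

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\cH$ be as in Assumption~\ref{ass:H} and $\delta\in(0,1]$. Let $N,A,T$ be integers with $2\le N\le N_\delta$, $A\ge\max(N^2,256)$ and $N\le T\le A^2$. Then there is a class $\cF'$ on a finite action set such that:
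\begin{itemize}
\item[(i)] some procedure has static rate $F(n)=C\sqrt{An}\,\log A$ on $\cF'$ up to time $T$;
\item[(ii)] for a certain law of i.i.d.\ contexts, every procedure satisfies
\[
\sup_{f\in\cF'\otimes\cH}\Rc\ge C^{-1}\min\big(\sqrt{NAT},\ \delta T\big),
\]
even if the contexts are announced in advance.
\end{itemize}
\end{theorem}

To compare the bounds, define the \emph{price of context} $\Lambda^*(\varepsilon)$ as the least integer $\Lambda\ge1$ with the following property. Whenever a class $\cF'$ admits a static rate $F$ up to time $T$, some procedure achieves $\Rc\le\Lambda F(T/\Lambda)+\varepsilon T$ on $\cF'\otimes\cH$ for all announced contexts. This procedure is unrestricted: it may be tailored to $\cF'$ and need not use a partition.

\begin{corollary}\label{cor:price}
There is an absolute constant $C$ such that, for every $\cH$, every $\varepsilon\le1/C$ and every positive integer $N\le N_{C\varepsilon}$,
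\[
\frac{N}{C\log^2(N/\varepsilon)}\ \le\ \Lambda^*(\varepsilon)\ \le\ \big\lceil2N_{\varepsilon/2}\log(2/\varepsilon)\big\rceil .
\]
In particular, $\Lambda^*(\varepsilon)$ is finite for all $\varepsilon>0$ if and only if $N_\delta$ is finite for all $\delta>0$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:general}(i). For the lower bound we may assume $N\ge2$. Let $C_1$ be the constant of Theorem~\ref{thm:lower}, and apply that theorem with $\delta=2C_1\varepsilon$, $A=\lceil256N^2/\delta^2\rceil$ and $T=\lfloor NA/\delta^2\rfloor$. This gives
\[
2\varepsilon T\le C_1\sqrt{\Lambda^*(\varepsilon)AT}\,\log A+\varepsilon T .
\]
Rearranging proves the claim.
\end{proof}

The same argument applies to i.i.d.\ contexts when an additive term $m$ is allowed, as in Theorem~\ref{thm:general}(ii). One enlarges $A$ until $m\le\varepsilon T/2$, which only puts $m$ inside the logarithm.

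The next corollary says when continuity is needed.

\begin{corollary}\label{cor:cont}
Suppose that $\cH=-\cH$. Then $\Lambda^*(\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if $(\cC,\rho_\cH)$ is totally bounded.
\end{corollary}

When $(\cC,\rho_\cH)$ is totally bounded, the argument behind \eqref{eq:alpt} applies with cells of small $\rho_\cH$-diameter and needs no advance knowledge of the contexts. Thus, for symmetric classes, the existence of a conversion theorem does not depend on our restriction on the contexts. By example (b), symmetry cannot be dropped.

Theorem~\ref{thm:lower} uses an action class whose complexity grows with $N$. Some growth is needed in general. Bounded variation has $N_\delta=\infty$ for small $\delta$, yet Theorem~\ref{thm:besov} gives sublinear regret in each fixed dimension. Our last result matches that theorem.

\begin{theorem}\label{thm:besovlower}
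Let $\nu\in\{1,2\}$, $s>0$, $1\le q\le\infty$ and $L>0$, and let $\kappa$ be given by \eqref{eq:kappa}. For i.i.d.\ uniform contexts and $T\ge2$, every procedure satisfies
\[
\sup_{f\in\cF'_\nu\otimes\mathcal B^s_q(L)}\Rc\ \ge\ C^{-1}\,T^{\frac{p+\kappa}{p+2\kappa}}\log^{-C}(2T),
\]
where $C$ depends only on $s,q,p,d,L$. For integer $s$, the same holds for the Sobolev ball $\{h:\max_{|\alpha|=s}\|\partial^\alpha h\|_q\le L\}$.
\end{theorem}

We do not determine the price of context for fully adversarial contexts, nor the exponent in fixed dimension when $\kappa>2$.

\begin{thebibliography}{99}\small
\bibitem{ALPT} A. Akhavan, K. Lounici, M. Pontil, A. B. Tsybakov. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv preprint, 2024.
\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 1997.
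\bibitem{ACGM} N. Alon, N. Cesa-Bianchi, C. Gentile, Y. Mansour. From bandits to experts: a tale of domination and independence. \emph{NIPS}, 2013.
\bibitem{AKPW} N. Alon, R. Karp, D. Peleg, D. West. A graph-theoretic game and its application to the $k$-server problem. \emph{SIAM J. Comput.}, 1995.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{BJLR} A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
\bibitem{BGZ} O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. \emph{Oper. Res.}, 2015.
\bibitem{CGGG} N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.
\bibitem{CWW} X. Chen, Y. Wang, Y.-X. Wang. Nonstationary stochastic optimization under $L_{p,q}$-variation measures. \emph{Oper. Res.}, 2019.
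\bibitem{Cl} K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 1995.
\bibitem{Du} R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 1974.
\bibitem{EG} K. Eldowa, P. Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965, 2026.
\bibitem{FHLM} H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. \emph{COLT}, 2024. arXiv:2406.06506.
\bibitem{FKQR} D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv preprint, 2021.
\bibitem{FR} D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem{FRSX} D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. \emph{COLT}, 2021.
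\bibitem{GS} R. Gray, T. Stockham. Dithered quantizers. \emph{IEEE Trans. Inform. Theory}, 1993.
\bibitem{HY} S. Hanneke, L. Yang. Minimax analysis of active learning. \emph{JMLR}, 2015.
\bibitem{HM} E. Hazan, N. Megiddo. Online learning with prior knowledge. \emph{COLT}, 2007.
\bibitem{HSW} D. Helmbold, R. Sloan, M. Warmuth. Learning nested differences of intersection-closed concept classes. \emph{Mach. Learn.}, 1990.
\bibitem{HKM} Y. Hu, N. Kallus, X. Mao. Smooth contextual bandits: bridging the parametric and non-differentiable regret regimes. arXiv:1909.02553, 2019.
\bibitem{LW} N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem{MPX} G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. \emph{SPAA}, 2013.
\bibitem{MVV} K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.
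\bibitem{Ni} S. M. Nikol'skii. \emph{Approximation of Functions of Several Variables and Imbedding Theorems}. Springer, 1975.
\bibitem{QZ} H. Qin, C. Zhang. Taming the monster every context: complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.
\bibitem{RZ} P. Rigollet, A. Zeevi. Nonparametric bandits with covariates. \emph{COLT}, 2010.
\bibitem{SX} D. Simchi-Levi, Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Math. Oper. Res.}, 2022.
\bibitem{Sl} A. Slivkins. Contextual bandits with similarity information. \emph{JMLR}, 2014.
\end{thebibliography}

\appendix
\section*{Appendix}
Appendices~\ref{app:general} and~\ref{app:besov} prove the upper bounds, and Appendices~\ref{app:lower} and~\ref{app:besovlower} the lower bounds. We write $[n]=\{1,\dots,n\}$. The value of $C$ may change from line to line.

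\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Fix contexts $c_1,\dots,c_m$, not necessarily distinct. Let $\cH_1=\{h\in\cH:0\le h\le1\}$. For $\mathbf h=(h_1,\dots,h_m)\in\cH_1^m$ and $\sigma:[m]\to[m]$, put
\[
U(\sigma,\mathbf h)=\frac1m\sum_{t=1}^m\big(h_{\sigma(t)}(c_t)-h_t(c_t)\big).
\]

\begin{lemma}\label{lem:dom}
For every $\mathbf h\in\cH_1^m$ there are $j_1,\dots,j_\Lambda\in[m]$ such that $\min_ih_{j_i}(c_t)<h_t(c_t)+\delta$ for all but at most $\delta m$ indices $t$.
\end{lemma}
\begin{proof}
Say that $j$ \emph{covers} $t$ if $h_j(c_t)<h_t(c_t)+\delta$. Every index covers itself. On a non-empty set $W\subseteq[m]$, join two distinct indices if one covers the other. An independent set of this graph gives $\delta$-separated pairs $(c_t,h_t)$, so it has at most $N_\delta$ elements.

By Tur\'an's theorem, the average degree $\bar d$ satisfies $\bar d+1\ge|W|/N_\delta$. Hence some $j\in W$ covers at least $1+\bar d/2\ge|W|/(2N_\delta)$ elements of $W$. Apply this $\Lambda$ times, each time to the indices not yet covered. At most $m\exp(-\Lambda/(2N_\delta))\le\delta m$ indices remain.
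\end{proof}

\begin{lemma}\label{lem:minimax}
Let $\Sigma$ be a set of maps $[m]\to[m]$ such that $\min_{\sigma\in\Sigma}U(\sigma,\mathbf h)\le\varepsilon$ for every $\mathbf h\in\cH_1^m$. Then there is a law on $\Sigma$ such that $\E\,U(\sigma,\mathbf h)\le\varepsilon$ for every $\mathbf h\in\cH_1^m$.
\end{lemma}
\begin{proof}
The matrices $(h_j(c_t))_{j,t}$ form a bounded convex set, and $U(\sigma,\cdot)$ is linear in this matrix. The hypothesis extends to the closure of the set. Since $\Sigma$ is finite, the minimax theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Take $m=T$, and let $\Sigma$ consist of the maps with at most $\Lambda$ values. By Lemma~\ref{lem:dom}, the hypothesis of Lemma~\ref{lem:minimax} holds with $\varepsilon=2\delta$. Draw $\sigma$ from the resulting law, which does not depend on $f$, and set $a_t=c_{\sigma(t)}$. For $h_t=f(z^*(c_t),\cdot)\in\cH_1$, the sum in \eqref{eq:decomp} equals $T\,U(\sigma,\mathbf h)$. Its expectation is at most $2\delta T$.
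\end{proof}

For part (ii) we need rules that are defined on all of $\cC$ and have short descriptions. For a finite non-empty list $D$ of pairs $(t,v)\in[m]\times\R$, define
\[
W_D(c)=\inf\{h(c):\ h\in\cH,\ h(c_t)\ge v\text{ for all }(t,v)\in D\}.
\]
This is finite, because $\cH$ contains the constants and has bounded oscillation. It depends only on those $c_t$ whose indices appear in $D$.

\begin{lemma}\label{lem:compress}
Let $V\in\mathcal V$ and $v_t=\eta\lfloor V(c_t)/\eta\rfloor$. There is a list $D$ of at most $n_0=2N_\eta(1+\lfloor\log_2m\rfloor)$ pairs $(t,v_t)$ such that
\[
V(c_t)-2\eta\le W_D(c_t)\le V(c_t)\qquad\text{for all }t\in[m].
\]
\end{lemma}
\begin{proof}
The members of $\cH$ whose minimum is $V$ satisfy all the constraints. This gives the upper bound for every $D$. Say that a set of indices \emph{misses} $t$ if its list $D$ has $W_D(c_t)<v_t-\eta$. A larger set misses fewer indices.

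Let $I\subseteq[m]$ be non-empty. Draw $t_1,\dots,t_n$ independently and uniformly from $I$, where $n=2N_\eta$. Call $k$ \emph{critical} if $\{t_l:l\ne k\}$ misses $t_k$. For a critical $k$ there is $g_k\in\cH$ with $g_k(c_{t_k})<v_{t_k}-\eta$ and $g_k(c_{t_l})\ge v_{t_l}$ for all $l\ne k$. The pairs $(c_{t_k},g_k)$ with $k$ critical are therefore $\eta$-separated, so there are at most $N_\eta$ of them.

By exchangeability, $n$ is critical with probability at most $1/2$. Hence some choice of $n-1$ indices misses at most half of $I$. Start with $I=[m]$ and repeat on the indices still missed. After $1+\lfloor\log_2m\rfloor$ steps none remains.
\end{proof}

Let $k=\lceil\log_2(1/\delta)\rceil$ and $b=\lceil\log_2\Lambda\rceil$. Label the elements of $[\Lambda]$ by distinct strings in $\{0,1\}^b$. A \emph{code} consists of:
\begin{itemize}
\item indices $j_1,\dots,j_\Lambda\in[m]$;
\item for each $(l,r,e)\in[k]\times[b]\times\{0,1\}$, a list of $n_0$ pairs in $[m]\times(\eta\mathbb Z\cap[-2,2])$, repetitions allowed. We write $W_{l,r,e}$ for the function $W_D$ of this list.
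\end{itemize}
A code defines a rule $\phi:\cC\to\{j_1,\dots,j_\Lambda\}$ as follows. Call $l$ \emph{readable} at $c$ if $|W_{l,r,0}(c)-W_{l,r,1}(c)|>2\eta$ for all $r\in[b]$. Take the first readable $l$, and form the string whose $r$-th bit is $\arg\min_eW_{l,r,e}(c)$. If this string is the label of $i$, set $\phi(c)=j_i$. If it is not a label, or if no $l$ is readable, set $\phi(c)=j_1$.

\begin{lemma}\label{lem:code}
For every $\mathbf h\in\cH_1^m$ there is a code such that $\sigma(t)=\phi(c_t)$ satisfies $U(\sigma,\mathbf h)\le4\delta$.
\end{lemma}
\begin{proof}
Take $j_1,\dots,j_\Lambda$ from Lemma~\ref{lem:dom}. Say that $\omega\in\R^\Lambda$ \emph{isolates} $t$ if one of the numbers $h_{j_i}(c_t)-\omega_i$ is smaller than all the others by at least $5\eta$.

Let the $\omega_i$ be independent exponential variables with mean $20\eta$. Given the other coordinates, $i$ is the minimizer when $\omega_i$ exceeds some threshold $x$, and it wins by $5\eta$ when $\omega_i\ge x+5\eta$. For every real $x$ we have $\mathbf P(\omega_i\ge x+5\eta)\ge e^{-1/4}\mathbf P(\omega_i\ge x)$. Summing over $i$ shows that $\omega$ isolates $t$ with probability at least $e^{-1/4}$. Moreover,
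\[
\mathbf P(\max_i\omega_i>\delta)\le\Lambda e^{-\delta/(20\eta)}=1/4,
\]
and $e^{-1/4}-1/4>1/2$. Take $k$ independent draws, and replace by $0$ those outside $[0,\delta]^\Lambda$. We obtain $\omega^1,\dots,\omega^k\in[0,\delta]^\Lambda$ such that all but at most $2^{-k}m\le\delta m$ indices $t$ are isolated by some $\omega^l$.

Let $V_{l,r,e}\in\mathcal V$ be the minimum of the constant $2$ and of the functions $h_{j_i}-\omega^l_i$ over those $i$ whose $r$-th bit is $e$. Complete the code by applying Lemma~\ref{lem:compress} to each $V_{l,r,e}$.

If $\omega^l$ isolates $t$, then $|V_{l,r,0}(c_t)-V_{l,r,1}(c_t)|\ge5\eta$ for all $r$, so $l$ is readable at $c_t$. Now let $l$ be any index readable at $c_t$, and let $e$ be the $r$-th bit read. At $c_t$,
\[
V_{l,r,e}\le W_{l,r,e}+2\eta<W_{l,r,1-e}\le V_{l,r,1-e}.
\]
So the string read is the label of the minimizer of $h_{j_i}(c_t)-\omega^l_i$. Since the shifts lie in $[0,\delta]$, we get $h_{\phi(c_t)}(c_t)\le\min_ih_{j_i}(c_t)+\delta$.

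Together with Lemma~\ref{lem:dom}, this bounds all but $2\delta m$ terms of $U$ by $2\delta$. The other terms are at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
We may assume $m<T$. A code mentions at most $S=\Lambda+2kbn_0$ ind. There are at most $(5m/\eta)^S$ codes. Since $N_\delta\le N_\eta$, we have $S\le CN_\eta\log^2(N_\eta/\eta)\log m$. For the stated $m$, with a large enough constant,
\begin{equation}\label{eq:m}
S\log(5m/\eta)\le\delta m,
\end{equation}
and in particular $S\le m/2$.

After $m$ rounds, draw a code from the law given by Lemmas~\ref{lem:minimax} and~\ref{lem:code}, and set $a_t=c_{\phi(c_t)}$ for $t>m$. For each code, define
\[
\ell(c)=f(z^*(c_{\phi(c)}),c)-V_f(c)\in[0,1],
\]
and let $\bar\ell$ be its mean under the law of the contexts. Taking $h_t=f(z^*(c_t),\cdot)$ shows that the drawn code satisfies $\E\sum_{t\le m}\ell(c_t)\le4\delta m$.

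For a fixed code, the function $\ell$ depends only on the contexts that the code mentions. It is therefore independent of the others, of which there are at least $m/2$. Put $Z=\frac m4\bar\ell-\sum_{t\le m}\ell(c_t)$. Since $\ell\ge0$ and $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E e^Z\le1$. By Jensen's inequality and \eqref{eq:m}, the maximum of $Z$ over all codes has expectation at most $\delta m$.

Thus the drawn code satisfies $\E\bar\ell\le20\delta$. The later contexts are independent of it, so the sum in \eqref{eq:decomp} has expectation at most $20\delta T$. The first $m$ rounds cost at most $m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:besov}}\label{app:besov}

Define
\[
M_k(u)=\int\sup_{z\in\Theta}\big|\Delta^k_uf(z,\cdot)(c)\big|\,dc\le2^k.
\]

\begin{lemma}\label{lem:modulus}
If $f\in\cF'_\nu\otimes\mathcal B^s_q(L)$ and $\kappa<2$, then $M_2(u)\le C\|u\|^\kappa$ for all $u$.
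\end{lemma}
\begin{proof}
We first show that $M_r(u)\le C\|u\|^\kappa$. We may assume $\|u\|\le1$.

If $s>p/q$, the Besov embedding \cite[Chapter 6]{Ni} states that $\|\Delta^r_uh\|_\infty\le C\|u\|^{s-p/q}$ for $h\in\mathcal B^s_q(L)$ with values in $[0,1]$. Since $f$ is continuous in $z$, the supremum may be taken over a countable dense set. Hence $M_r(u)\le C\|u\|^{s-p/q}$.

Next, put $\psi_c(z)=\Delta^r_uf(z,\cdot)(c)$. For $\tau\le1$, the set $\Theta\cap B(z,\tau)$ contains a ball of radius $\tau/2$. On this set, $\psi_c$ is within $C\tau^\nu$ of a polynomial of degree at most $\nu-1$. Equivalence of norms on such polynomials gives
\[
\sup_\Theta|\psi_c|\le C\big(\tau^{-d/q}\|\psi_c\|_{L^q(\Theta)}+\tau^\nu\big).
\]
By Jensen's inequality and Fubini's theorem, $\int\|\psi_c\|_{L^q(\Theta)}\,dc\le C\|u\|^s$. The choice $\tau=\|u\|^{s/(\nu+d/q)}$ yields $M_r(u)\le C\|u\|^{s/(1+d/(\nu q))}$. This proves the bound on $M_r$.

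It remains to lower the order, by Marchaud's argument. We have
\[
(x^2-1)^k-2^k(x-1)^k=(x-1)^{k+1}Q(x),
\]
where $Q$ has non-negative coefficients summing to $k2^{k-1}$. Substituting translation by $u$ for $x$ gives $M_k(u)\le2^{-k}M_k(2u)+\frac k2M_{k+1}(u)$. Iterating,
\[
M_k(u)\le\frac k2\sum_{i\ge0}2^{-ki}M_{k+1}(2^iu).
\]
Since $\kappa<2\le k$, the bound $C\|u\|^\kappa$ passes from $M_{k+1}$ to $M_k$ for $k=r-1,\dots,2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:besov}]
Use \eqref{eq:decomp}, with the centre $a$ of each cell as its anchor. Each term $f(z^*(a),c)-V_f(c)$ is non-negative. At the cost of a factor $\bar\mu$, we may therefore take $c$ uniform.

Because of the random shift, $a$ is then uniform on the torus, and $u=c-a$ is independent of $a$ and uniform on $[-\frac1{2K},\frac1{2K}]^p$. In particular, $\E V_f(c)=\E V_f(a)$. By symmetry of $u$ and Lemma~\ref{lem:modulus},
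\[
\E\big[f(z^*(a),c)-V_f(c)\big]=\E\big[f(z^*(a),a+u)-f(z^*(a),a)\big]\le\tfrac12\E M_2(u)\le CK^{-\kappa}.
\]
Hence $\Rc\le K^pF(T/K^p)+CTK^{-\kappa}$. Insert \eqref{eq:bco} and the value of $K$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:cont}}\label{app:lower}

We give each of $N$ contexts its own group of $A$ arms. With these arms alone, the static problem would be as hard as one with $NA$ arms. We therefore add actions that mix two groups, and show that a static learner then needs to search only one group at a time.

The actions are the \emph{arms} $(i,a)$, for $i\in[N]$ and $a\in\{0,\dots,A\}$, and the \emph{mixtures} $\langle i,j\rangle$, for distinct $i,j\in[N]$. The class $\cF'$ consists of the functions
\[
g(i,a)=v_i+u_{i,a},\qquad g\langle i,j\rangle=\tfrac34v_i+\tfrac14v_j,
\]
where $v_i\in[0,\frac12]$, $u_{i,a}\in[0,\frac14]$ and $u_{i,0}=\frac14$.

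We use the algorithm Exp3.P \cite[Theorem 6.3]{ACFS}. With $K$ arms, losses in $[0,1]$ and horizon $n$, its regret is at most $C\sqrt{Kn\log(Kn/\beta)}$ with probability at least $1-\beta$. Padding with zero losses gives the same bound on any fixed prefix.

\begin{lemma}\label{lem:staticalg}
For each $n\le A^2$ there is a procedure whose expected static regret on $\cF'$, at every time up to $n$, is at most $C\sqrt{An}\log A$.
\end{lemma}
\begin{proof}
Put $R=C_0\sqrt{An}\log A$ with $C_0$ large. We may assume $R<n$. Write $v_{t,i}$ for the parameters of $g_t$.

\emph{The procedure.} Time is divided into phases. Each phase has a \emph{favourite} group, initially group $1$. Its \emph{active} actions are all the mixtures and the arms of the favourite; there are at most $3A$ of them.

In each round, independently with probability $R/n$, we \emph{probe}: we play $(i,0)$ for a uniform $i$. Set
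\[
\hat v_{t,i}=\frac{Nn}R\,\big(y_t-\tfrac14\big)\,\one\{\text{group $i$ is probed in round }t\}.
\]
In the other rounds we follow a copy of Exp3.P on the active actions, started afresh in each phase. It receives $y_t$, clipped to $[-C\sqrt{\log A},C\sqrt{\log A}]$ and rescaled to $[0,1]$.

With sums over the rounds of the current phase, let
\[
\Gamma(i)=\sum_t\big(g_t(z_t)-v_{t,i}\big),\qquad\hat\Gamma(i)=\sum_t\big(y_t-\hat v_{t,i}\big).
\]
The phase ends as soon as $\hat\Gamma(j)\ge9R$ for some group $j$ other than the favourite. That group becomes the next favourite.

\emph{A good event.} With probability at least $1-CA^{-2}$, the following hold at all times:
\begin{itemize}
\item[(E1)] $|\hat\Gamma(i)-\Gamma(i)|\le R$ for all $i$;
\item[(E2)] the regret in the current phase against each active action is at most $3R$.
\end{itemize}
For (E1), note that $\hat\Gamma(i)-\Gamma(i)=\sum_t\xi_t-\sum_t(\hat v_{t,i}-v_{t,i})$. The variables $\hat v_{t,i}-v_{t,i}$ are independent over $t$ and centred, and their $k$-th absolute moments are at most $k!\,C^k(Nn/R)^{k-1}$. By Bernstein's inequality and a union bound over intervals and groups, the error is at most
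\[
C\sqrt{Nn^2\log A/R}+CNn\log A/R .
\]
This is at most $R$ for large $C_0$, because $N\le\sqrt A$ and $\sqrt n\le A$.

For (E2), with the stated probability there are at most $2R$ probes and no clipping occurs. The noise $\xi_t$ is common to all actions, so it cancels in the regret. Condition on the probes and the noise, and apply the Exp3.P bound with a union bound over the start, the end and the favourite of a phase. The rounds that are not probes contribute at most $C\sqrt{An}\log A\le R$.

\emph{The regret on the good event.} In a phase whose favourite is not $i$, the stopping rule and (E1) give $\Gamma(i)\le10R+1\le11R$. Suppose that a phase ends with $j$ as the next favourite. Then $\Gamma(j)\ge8R$. For $i\ne j$, (E2) applied to $\langle j,i\rangle$ gives $\frac34\Gamma(j)+\frac14\Gamma(i)\le3R$, so $\Gamma(i)\le-12R$.

Fix $i$. A completed phase has $\Gamma(i)\le11R$ if it makes $i$ the favourite, and $\Gamma(i)\le-12R$ otherwise. Two phases of the first kind cannot be consecutive. So the sum of $\Gamma(i)$ over the completed phases is at most $11R$.

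In any phase, the regret against $(i,a)$ is at most $\Gamma(i)$, since $u_{i,a}\ge0$. The regret against $\langle i,j\rangle$ equals $\frac34\Gamma(i)+\frac14\Gamma(j)$. The completed phases therefore contribute at most $11R$ against any action. The unfinished phase contributes at most $3R$ against an active action, and at most $11R$ against any other. Finally, the complement of the good event contributes at most $CnA^{-2}\le C$ to the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For part (i), run Lemma~\ref{lem:staticalg} on consecutive epochs of lengths $1,2,4,\dots$. Every epoch started by time $T$ has length at most $T\le A^2$.

For part (ii), take $\delta$-separated pairs $(c^i,h_i)$, $i\in[N]$. For all $c,c'$ and $i,j$,
\[
h_j(c)\le h_j(c^j)+1\le h_i(c^j)+1\le h_i(c')+2 .
\]
After subtracting a common constant and dividing by $4$, we obtain $\tilde h_i\in\cH$ with values in $[0,\frac12]$ and margin $\delta/4$. Let the contexts be uniform on $\{c^1,\dots,c^N\}$, and put
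\[
\varepsilon=\min\big(\delta/16,\ 10^{-3}\sqrt{NA/T}\big).
\]
For $\theta\in[A]^N$, define $f_\theta(\cdot,c)$ by $v_i=\tilde h_i(c)$ and $u_{i,a}=\varepsilon\one\{a\ne\theta_i\}$ for $a\ge1$. By Assumption~\ref{ass:H}, $f_\theta\in\cF'\otimes\cH$. At $c^i$ the arm $(i,\theta_i)$ is optimal, and every other action is worse by at least $\varepsilon$. Draw $\theta$ uniformly. It suffices to show that the expected number of optimal rounds is at most $T/2$.

Let $B=\lfloor32T/N\rfloor$. Call a group \emph{heavy} if its arms are played more than $B$ times in total. There are at most $N/32$ heavy groups. If $T_i$ counts the occurrences of $c^i$, then $\E\sum_iT_i^2\le T^2/N+T\le2T^2/N$. By the Cauchy--Schwarz inequality, $\E\sum_{i\text{ heavy}}T_i\le T/4$.

Let $n_{i,a}$ count the plays of $(i,a)$ among the first $B$ plays of group $i$. Each remaining optimal round is counted by some $n_{i,\theta_i}$. Fix $i$ and the other coordinates of $\theta$. Let $\E_a$ refer to $\theta_i=a$, and let $\E_0$ refer to the loss with $u_{i,a}=\varepsilon$ for all $a\ge1$.

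Consider the history, including all the contexts, stopped at the $B$-th play of group $i$. The Kullback--Leibler divergence from its law under $\E_0$ to its law under $\E_a$ is $\frac{\varepsilon^2}2\E_0n_{i,a}$. By Pinsker's inequality and $\sum_a\E_0n_{i,a}\le B$,
\[
\frac1A\sum_{a=1}^A\E_an_{i,a}\le\frac1A\sum_{a=1}^A\Big(\E_0n_{i,a}+\frac{B\varepsilon}2\sqrt{\E_0n_{i,a}}\Big)\le\frac BA+\frac{B\varepsilon}2\sqrt{\frac BA}\le\frac T{4N}.
\]
Summing over $i$ gives at most $T/4$ further optimal rounds. The average regret is therefore at least $\varepsilon T/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
If $(\cC,\rho_\cH)$ is totally bounded, then $N_\delta<\infty$ for all $\delta$ by \eqref{eq:pack}. Suppose that it is not. By Corollary~\ref{cor:price}, it suffices to find a scale at which the separation number is infinite.

Fix $c_0\in\cC$ and consider the functionals $e_c(h)=h(c)-h(c_0)$, with the seminorm $\|e\|=\sup_{h\in\cH}e(h)$ on their span. The set $\{e_c\}$ is bounded but not totally bounded. Hence there is $\delta>0$ such that it does not lie within distance $\delta$ of any finite-dimensional subspace. Choose $c_1,c_2,\dots$ so that $e_{c_t}$ is at distance $\delta_t>\delta$ from the span of its predecessors.

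Let $G=\{(e_{c_1}(h),\dots,e_{c_t}(h)):h\in\cH\}$, a symmetric convex set. For all $x\in\R^t$,
\[
\delta_tx_t\le\Big\|\sum_{i\le t}x_ie_{c_i}\Big\|=\sup_{w\in G}\langle x,w\rangle .
\]
So $(0,\dots,0,\delta_t)$ lies in the closure of $G$. Since $0$ is in the relative interior of $G$, the point $(0,\dots,0,\delta)$ lies in $G$. We obtain $h_t\in\cH$ with $|h_t|\le1$, $h_t(c_t)=\delta$, and $h_t(c_i)=0$ for $0\le i<t$.

Colour each pair $t<u$ by $\lfloor2h_t(c_u)/\delta\rfloor$. By Ramsey's theorem, we may pass to an infinite subsequence on which the colour is constant. Put $g_t=\frac12(h_{2t+1}-h_{2t})\in\cH$. Then $g_t(c_{2u})$ equals $0$ for $u<t$, equals $-\delta/2$ for $u=t$, and is at least $-\delta/4$ for $u>t$. The pairs $(c_{2t},g_t)$ are $\delta/4$-separated, so $N_{\delta/4}=\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:besovlower}}\label{app:besovlower}

We build a loss whose minimizer moves at every scale of the context. A move at a fine scale is felt only by actions close to the minimizer, so each fixed action sees few such moves.

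Let $\theta=\min(p,\kappa d/\nu)$. Then \eqref{eq:kappa} is equivalent to
\begin{equation}\label{eq:theta}
\kappa+\theta/q=s .
\end{equation}
Put $J=\lceil(\log_2T)/(p+2\kappa)\rceil$ and $\rho_j=\lambda2^{-j\kappa/\nu}$, where $\lambda^\nu=\lambda_0J^{-(r+d+2)}$ and $\lambda_0>0$ is a small constant. The constants $C$ below do not depend on $\lambda_0$ or $T$. A dyadic cube of side $2^{-j}$ has \emph{level} $j$, and $Q^-$ denotes the parent of $Q$.

\begin{lemma}\label{lem:centres}
There are points $a_Q\in\R^d$, equal to $0$ at level $0$, such that at every level $j\ge1$:
\begin{itemize}
\item[(P1)] $\|a_Q-a_{Q^-}\|\le C\rho_j$;
\item[(P2)] for all $z\in\R^d$ and $R\ge1$, the cubes with $\|a_Q-z\|\le R\rho_j$ have total volume at most $CR^d2^{-\theta j}$.
\end{itemize}
\end{lemma}
\begin{proof}
Encode the cubes of level $j$ by strings $(e_1,\dots,e_{pj})\in\{0,1\}^{pj}$, each extending the string of its parent. Let $k_i=\lceil i\kappa d/(\nu\theta)\rceil$. This sequence is strictly increasing, because $\kappa d/(\nu\theta)\ge1$. With $\mathbf u_0,\dots,\mathbf u_{d-1}$ the standard basis, set
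\[
a_Q=\lambda\sum_{1\le i\le\theta j}e_i\,2^{-\lceil k_i/d\rceil}\,\mathbf u_{k_i\bmod d}.
\]
Passing from $Q^-$ to $Q$ adds at most $p$ terms, each of norm at most $\rho_{j-1}$. This gives (P1).

Different $i$ occupy different binary digits or different coordinates. Hence each value of $a_Q$ is taken on cubes of total volume $2^{-\lfloor\theta j\rfloor}$. All values lie in the lattice $\lambda2^{-\lceil j\kappa/\nu\rceil}\mathbb Z^d$, whose mesh is at least $\rho_j/2$. This gives (P2).
\end{proof}

Give each cube $Q$ of level $J$ a sign $\omega_Q\in\{-1,1\}$. We now redefine level $J+1$. Each cube $Q$ of level $J$ has a single child, equal to $Q$ as a set, with the point $a_Q+\omega_Q\rho_{J+1}\mathbf u_0$. Properties (P1) and (P2) remain true at this level, with a larger $C$.

\begin{lemma}\label{lem:chain}
For small $\lambda_0$ there are $g_Q\in\cF'_\nu$, for all cubes of level $j\le J+1$, such that
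\begin{itemize}
\item[(G1)] $a_Q\in\Theta$ and $g_Q(z)\ge g_Q(a_Q)+\frac18\|z-a_Q\|^\nu$;
\item[(G2)] $|g_Q(z)-g_{Q^-}(z)|\le CJ\rho_j^\nu\,\one\{\|z-a_Q\|\le CJ\rho_j\}$ for $j\ge1$.
\end{itemize}
The function $g_Q$ depends only on the points of $Q$ and of its ancestors.
\end{lemma}
\begin{proof}
Let $a_0=0,a_1,\dots,a_j=a_Q$ be these points, and let $b_i=\sum_{1\le l\le i}\|a_l-a_{l-1}\|$. By (P1), $\|a_j-a_i\|\le C\rho_i$, and $b_j\le C\lambda\le1/3$ for small $\lambda_0$.

For $\nu=1$, take the slopes $w_i=\frac12-\frac i{4(J+1)}\in[\frac14,\frac12]$ and set
\[
g_Q(z)=\max_{0\le i\le j}\big(w_i\|z-a_i\|+b_i\big).
\]
This function belongs to $\cF'_1$. By the triangle inequality $g_Q(a_j)=b_j$, and the term $i=j$ then gives (G1). Comparing the terms $j$ and $j-1$ gives
\[
0\le g_Q(z)-g_{Q^-}(z)\le\Big(2\|a_j-a_{j-1}\|-\frac{\|z-a_j\|}{4(J+1)}\Big)_+,
\]
which implies (G2).

For $\nu=2$, fix a smooth $\chi:\R^d\to[0,1]$ that equals $1$ on $B(0,\frac12)$ and vanishes outside $B(0,1)$. With $R=C'J$, set
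\[
g_Q(z)=\frac14+\frac14\|z\|^2-\frac12\sum_{i=1}^j\langle z-a_i,\,a_i-a_{i-1}\rangle\,\chi\Big(\frac{z-a_i}{R\rho_i}\Big).
\]
The $i$-th term is supported in $B(a_i,R\rho_i)$ and is at most $CR\rho_i^2$ in absolute value. This gives (G2), and also $0\le g_Q\le1$ for small $\lambda_0$. Its Hessian has norm at most $C/R$. So for large $C'$ we have $\frac14I\preceq\nabla^2g_Q\preceq I$, and all the cutoffs equal $1$ near $a_j$. Then $\nabla g_Q(a_j)=\frac12a_j-\frac12\sum_i(a_i-a_{i-1})=0$, and (G1) follows from strong convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:besovlower}]
For each cube $Q$ of level $j\in[J]$, choose a smooth $\chi_Q:\cC\to[0,1]$ supported in the interior of $Q$. We require it to equal $1$ on a fraction at least $1-1/(2J)$ of $Q$, and to satisfy $|\partial^\alpha\chi_Q|\le C(J2^j)^{|\alpha|}$ for $|\alpha|\le r$.

Set $\Phi_Q=1$ at level $0$, $\Phi_Q=\chi_Q\Phi_{Q^-}$ at levels $1,\dots,J$, and $\Phi_Q=\Phi_{Q^-}$ at level $J+1$. By Leibniz's rule and $\sum_{i\le j}2^i\le2^{j+1}$, the functions $\Phi_Q$ obey the same derivative bounds, with a larger $C$. With $g_\cC$ the function of the root, define
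\[
f_\omega(z,c)=g_\cC(z)+\sum_{j=1}^{J+1}\psi_j(z,c),\qquad\psi_j(z,c)=\sum_{Q\text{ of level }j}\Phi_Q(c)\big(g_Q(z)-g_{Q^-}(z)\big).
\]

\emph{Regularity in the action.} Along the cubes that contain $c$, the numbers $\Phi_Q(c)$ are non-increasing and lie in $[0,1]$. Summation by parts shows that $f_\omega(\cdot,c)$ is a convex combination of the functions $g_Q$. It therefore belongs to $\cF'_\nu$.

\emph{Regularity in the context.} Fix $z$. By (G2) and (P2), the function $\psi_j(z,\cdot)$ is supported on a set of volume at most $CJ^d2^{-\theta j}$. By \eqref{eq:theta}, for $|\alpha|\le r$,
\[
\|\partial^\alpha\psi_j(z,\cdot)\|_q\le CJ\rho_j^\nu\,(J2^j)^{|\alpha|}\,(J^d2^{-\theta j})^{1/q}\le C\lambda_0J^{-1}2^{j(|\alpha|-s)} .
\]
The cases $|\alpha|=0$ and $|\alpha|=r$ give
\[
\|\Delta_u^r\psi_j(z,\cdot)\|_q\le C\lambda_0J^{-1}2^{-js}\min\big(1,(2^j\|u\|)^r\big)\le C\lambda_0J^{-1}\|u\|^s .
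\]
Summing over $j$ shows that $f_\omega(z,\cdot)\in\mathcal B^s_q(L)$ for small $\lambda_0$. For integer $s$, the case $|\alpha|=s$ gives membership in the Sobolev ball.

\emph{The regret.} Draw the signs independently and uniformly. Let $G$ be the set of contexts at which the cutoffs of all $J$ cubes containing them equal $1$. Its volume is at least $1/2$.

Suppose that $c_t\in G\cap Q$, where $Q$ has level $J$. Then $f_\omega(\cdot,c_t)$ is the function attached to the child of $Q$. By (G1), the regret in round $t$ is at least $\frac18\rho_{J+1}^\nu$ unless $\langle z_t-a_Q,\mathbf u_0\rangle$ has sign $\omega_Q$.

Flipping $\omega_Q$ changes $f_\omega$ only at contexts in $Q$, and by at most $CJ\rho_{J+1}^\nu$. The Kullback--Leibler divergence between the two laws of the history is therefore at most
\[
CT2^{-pJ}J^2\rho_{J+1}^{2\nu}\le C\lambda_0^2\,T2^{-J(p+2\kappa)}\le\tfrac12 .
\]
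The context $c_t$ is independent of the past. By Pinsker's inequality, conditionally on $c_t$ the sign is wrong with probability at least $1/4$. The average regret is thus at least $T\rho_{J+1}^\nu/64$, which is at least
\[
C^{-1}\lambda_0\,J^{-(r+d+2)}\,T^{\frac{p+\kappa}{p+2\kappa}}.\qedhere
\]
\end{proof}

\end{document}
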